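# MINIMUM-COST MATCHING FOR QUASI-CONVEX TOURS: ALMOST-LINEAR TIME FOR UNBALANCED TOURS WITH BOUNDED INTEGER COSTS, AND $O(N\log N)$ TIME FOR ODD AND UNIMODAL TOURS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A circular tour of $N$ nodes is quasi-convex if uncrossing two edges never increases their total cost. Buss and Yianilos showed that a minimum-cost maximum matching of a bipartite quasi-convex tour can be found in $O(N\log N)$ time, provided the tour is balanced or line-like. They left open the remaining bipartite tours, and nonbipartite tours of odd length.

We give a deterministic algorithm that needs neither hypothesis. For any bipartite quasi-convex tour with integer costs of absolute value at most $C$, it finds a minimum-cost matching of any prescribed size in $N^{1+o(1)}\log(2C)$ time. For real costs in $[-C,C]$, it comes within $\epsilon C$ of the minimum in $N^{1+o(1)}\log(1/\epsilon)$ time.

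We also give exact $O(N\log N)$ time algorithms, for arbitrary real costs, for three classes of quasi-convex tours: nonbipartite tours of odd length, unimodal bipartite tours of any imbalance, and bipartite tours of bounded imbalance. All bounds assume that the nodes are given in tour order and that a cost can be evaluated in constant time.

**Key words.** assignment problem, unbalanced matching, partial matching, Monge property, quadrangle inequality, minimum-cost flow

**AMS subject classifications.** 05C70, 05C85, 68Q25, 90C27

## 1. Introduction.

We begin with the earlier work. Let $G$ be a complete bipartite graph with $n$ red nodes and $n'\le n$ blue nodes. Its $N=n+n'$ nodes are listed in a circular order $x_1,\dots,x_N$, called the tour. A maximum matching has $n'$ edges, and $G$ is *balanced* if $n=n'$.

Karp and Li [13] solved the minimum-cost matching problem for arclength costs on a line or circle. Marcotte and Suri [14] gave an $O(N\log N)$ time algorithm for perfect matching of the vertices of a convex polygon. Buss and Yianilos [6] identified quasi-convexity as the property behind these results. Their Main Theorem 1.4 gives $O(N\log N)$ time for quasi-convex tours that are balanced or line-like. (In a *line-like* tour, the cost of an edge does not decrease when its ends move apart in the list $x_1,\dots,x_N$.) An additional analyticity condition reduces their bound to $O(N)$.

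Balance and line-likeness each allow the tour to be split in advance into independent "levels." Without them, the levels depend on which nodes stay unmatched. Three cases were left open in [6, sections 1 and 4]: unbalanced unimodal tours, general unbalanced tours, and nonbipartite tours of odd length.

Fast algorithms for unbalanced problems are known for special costs. Aggarwal et al. [2] treat arclength costs and bitonic Monge arrays. Delon, Salomon, and Sobolevski [9] treat concave costs on a line, and Angrick et al. [4] treat partial matchings on a line with costs $|x-y|^p$. Outside such cases, the best exact or high-accuracy bounds we know come from primal-dual methods with nearest-neighbor data structures [15, 1]. For points in the plane, Agarwal, Chang, and Xiao [1] find an optimal matching with $k$ edges in $(N+k^2)\log^{O(1)}N$ time, and a $(1+\epsilon)$-approximation in $(N+k^{3/2})\log^{O(1)}N\,\log(1/\epsilon)$ time. Our first theorem lowers the exponent from $3/2$ to $1+o(1)$ for quasi-convex tours, with no geometric assumption. The error is measured additively, and vanishes for integer costs.

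We now give the definitions needed for the main theorems. Two edges *cross* if their four ends are distinct and interleave around the tour.

DEFINITION 1.1. *A bipartite tour is* quasi-convex *if, whenever edges $rb$ and $r'b'$ cross, with $r,r'$ red,*

$$c(r,b')+c(r',b)\le c(r,b)+c(r',b'). \tag{1.1}$$

*A nonbipartite tour is quasi-convex if any two crossing edges cost at least as much as each of the other two pairings of their ends.*

DEFINITION 1.2. *A bipartite tour is* unimodal *if $c(r,b)\ge\min\{c(u,b),c(u',b)\}$ whenever $b,u,r,u'$ are in tour order, with $b$ blue and $u,r,u'$ red.*

The following tours are quasi-convex (see [6]). Their unbalanced versions are in general outside the main theorems of [6].

1. Points on a closed curve, with cost a nondecreasing concave function of the shorter arclength. These tours are unimodal. They include points on a circle with Euclidean distance.
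2. The vertices of a convex polygon, with distance measured in any norm. These need not be unimodal.
3. Any rectangular Monge array, with the rows listed in order and then the columns in reverse order.

MAIN THEOREM 1.3. *Suppose we are given a bipartite quasi-convex tour, an integer $0\le k\le n'$, and a bound $C>0$ on the absolute values of the costs.*

(i) *If the costs and $C$ are integers, a minimum-cost matching with $k$ edges can be found deterministically in $N^{1+o(1)}\log(2C)$ time.*

(ii) *For real costs and $0<\epsilon\le 1/2$, a matching with $k$ edges whose cost exceeds the minimum by at most $\epsilon C$ can be found deterministically in $N^{1+o(1)}\log(1/\epsilon)$ time.*

*The same bounds hold for the transportation problem, in which $k$ units are to be shipped and each node has a positive integer capacity of size $N^{O(1)}$.*

The second theorem places no restriction on the size or precision of the costs.

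MAIN THEOREM 1.4. *For quasi-convex tours with real costs, a minimum-cost maximum matching can be found deterministically*

(i) *in $O((d+1)N\log N)$ time for bipartite tours, where $d=n-n'$;*

(ii) *in $O(N\log N)$ time for unimodal bipartite tours, whatever their imbalance;*

(iii) *in $O(N\log N)$ time for nonbipartite tours of odd length.*

*Remark.* As in [6], the nodes arrive in tour order, and a cost evaluation or an arithmetic operation takes constant time. No analyticity condition is used. The algorithms of Theorem 1.4 only add, subtract, and compare costs. Theorem 1.3 calls an almost-linear time flow algorithm, so its interest is theoretical. We do not obtain an exact near-linear algorithm for general unbalanced tours with *arbitrary real* costs; that question remains open.

The proof of Theorem 1.3 approximates the reduced costs from below by a sparse network, solves a flow problem there, and updates the dual variables. Running a flow algorithm on a compressed bipartite graph is a known device; see Cabello et al. [7]. Repeated improvement of a dual solution underlies cost scaling [12] and Zuzic's boosting method for transshipment [16]. Our contribution is a sparse network for quasi-convex tours that can be built for every feasible dual solution.

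The proof of Theorem 1.4 evaluates all positions of a sliding window within the time bound for one. (A quadratic-time recursion for all intervals of a line is given in [10].) Our node weights and merging step follow ideas of [14] and [6]. The recursion on shrinking instances resembles Eppstein's offline method for spanning trees [11]. The step that makes it apply here is the thinning operation of Lemma 2.8.

## 2. Reductions and lemmas.

### 2.1. Reduction to levels and to Monge arrays.

Three operations preserve quasi-convexity. The first is deleting nodes. The second is lowering the cost of an edge between adjacent nodes, since such an edge crosses nothing. The third is choosing *weights* $\pi(x)$ and replacing $c$ by the *slack*

$$s(x,y)=c(x,y)-\pi(x)-\pi(y).$$

By (1.1), any matching can be made crossing-free without increasing its cost or changing its set of matched nodes. The uncrossing terminates because, with the nodes drawn on a circle, each step shortens the total length of the edges.

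Let $h(i)$ be the number of red nodes minus the number of blue nodes among $x_1,\dots,x_i$. The *level* of $x_i$ is $\max\{h(i-1),h(i)\}$. The nodes of one level alternate in color. Two nodes of opposite colors have the same level if the nodes between them are balanced. Applied to a crossing-free matching, this gives the following lemma.

LEMMA 2.1 (see [6, Lemma 2.2]). *A balanced quasi-convex tour has a minimum-cost perfect matching in which each edge joins two nodes of the same level.*

We write $\mathrm{opt}(G)$ for the cost of this matching.

Now take two disjoint intervals of a quasi-convex tour. Use the red nodes of one, in tour order, as rows. Use the blue nodes of the other, in reverse order, as columns. By (1.1), the array $A$ of their slacks is *Monge*:

$$A(i,j)+A(i',j')\le A(i,j')+A(i',j)\qquad (i<i',\ j<j').$$

The matrix-searching algorithm of [3] finds the first (or last) minimum of every row and column of a $p\times q$ Monge array in $O(p+q)$ time.

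### 2.2. Lemmas on edges of small slack.

The small entries in a row of a nonnegative Monge array need not be contiguous. They become so, up to a constant factor, once the columns with no small entry are discarded.

LEMMA 2.2. *Let $A$ be a nonnegative $p\times q$ Monge array and let $\tau>0$. Discard the columns with no entry less than $\tau$. In $O(q+p\log(2q))$ time we can find, for every row, a possibly empty interval of the remaining columns that includes all entries of the row less than $\tau$, and only entries less than $3\tau$.*

*Proof.* Compute the row and column minima. We claim that, for any row $i$ and any remaining columns $j_1<j<j_2$,

$$A(i,j)<\max\{A(i,j_1),A(i,j_2)\}+\tau. \tag{2.1}$$

Choose $i'$ with $A(i',j)<\tau$. If $i=i'$, the claim is clear. If $i<i'$, the Monge inequality and nonnegativity give $A(i,j)\le A(i,j_2)+A(i',j)$. If $i>i'$, they give $A(i,j)\le A(i,j_1)+A(i',j)$. This proves (2.1).

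A row whose minimum is at least $\tau$ receives the empty interval. Otherwise, let the minimum of row $i$ lie in column $j_0$. Append a sentinel column of infinite entries on the right. Bisect between $j_0$ and the sentinel, keeping columns $u<v$ with

$$A(i,u)<2\tau\le A(i,v),$$

until $u$ and $v$ are consecutive. This search does not require the row to be monotone.

By (2.1), the entries from $j_0$ to $u$ are less than $3\tau$. No entry beyond $v$ is less than $\tau$, since (2.1) would then give $A(i,v)<2\tau$. So $u$ serves as the right end of the interval. The left end is found symmetrically. □

LEMMA 2.3. *Suppose all slacks of a bipartite quasi-convex tour are nonnegative, and let $\tau>0$. In $O(N\log^2N)$ time we can build an acyclic directed graph $H(\tau)$, containing the tour's nodes among its vertices, such that:*

(i) *if $s(r,b)<\tau$, there is a path from the red node $r$ to the blue node $b$;*

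(ii) *if there is such a path, then $s(r,b)<3\tau$;*

(iii) *no arc enters a red node or leaves a blue node, and every path has $O(\log N)$ arcs.*

*Proof.* Split $x_1,\dots,x_N$ in half. The edges between the halves form two Monge arrays, according to which half holds the red end. Recurse on each half. Every edge then lies in exactly one array, and the arrays have $O(N\log N)$ rows and columns in total.

Apply Lemma 2.2 to each array. Build a balanced binary tree, directed away from its root, whose leaves are the blue nodes of the remaining columns, in order. Its internal vertices are new. The interval of a row is the union of the leaf sets of $O(\log N)$ subtrees. Add arcs from that row's red node to the roots of these subtrees. The three properties and the time bound follow. □

### 2.3. Lemmas on chains.

The lemmas of this section are used for Theorem 1.4. Throughout, $G$ is a balanced quasi-convex tour.

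DEFINITION 2.4. *A* chain *is a nonempty interval $Q$ of $G$, alternating in color, together with weights on its nodes such that every edge within $Q$ has nonnegative slack and every edge between consecutive nodes of $Q$ has slack zero.*

*For $x\notin Q$, a* best node *for $x$ is a node $y\in Q$ of the opposite color that minimizes $c(x,y)-\pi(y)$. An* attachment *is a matching edge with exactly one end in $Q$.*

In the terminology of [6], a chain is an interval containing no candidate. Pairing the nodes of an even subinterval consecutively costs the sum of their weights, and no other pairing of them costs less. We may *shift* the weights of a chain by adding a constant at its red nodes and subtracting it at its blue nodes. This changes neither its internal slacks nor its best nodes.

LEMMA 2.5. *Let $Q$ be a chain, and fix a best node $\beta(x)$ for each $x\notin Q$ that has one. Then some minimum-cost perfect matching is* normal: *its edges within $Q$ join consecutive nodes, and all its attachments have the form $x\beta(x)$.*

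*Proof.* Give weight zero to the nodes outside $Q$, and measure perfect matchings by total slack. Take an optimal matching with as few attachments as possible.

An edge within $Q$ cannot cross an edge disjoint from $Q$. Hence uncrossing never increases the number of attachments, and we may assume the matching is crossing-free. An outermost edge within $Q$ then spans a subinterval that is matched within itself. Replace the matching on each such subinterval by the consecutive pairing. The result is still optimal and crossing-free.

Suppose an attachment $xy$, with $y\in Q$, has $y\ne y'=\beta(x)$. Walk along $Q$ from $y$ to $y'$. We claim that no other attached node is met.

Otherwise, let $y_2$ be the first one, and let it be attached to $x_2$. The nodes between $y$ and $y_2$ are paired, so $y_2$ differs in color from $y$ and $y'$. Thus it lies strictly between them, and the edge $x_2y_2$ separates $y$ from $y'$. This edge does not cross $xy$, so it crosses $xy'$. By (1.1),

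$$s(x,x_2)+s(y_2,y')\le s(x,y')+s(x_2,y_2)\le s(x,y)+s(x_2,y_2).$$

Since $s(y_2,y')\ge0$, we can replace the two attachments by $xx_2$ and pair the nodes from $y$ to $y_2$ consecutively, at no extra cost. This contradicts the minimality of the number of attachments, and proves the claim.

We may therefore replace $xy$ by $xy'$ and slide the intervening pairs one place toward $y$. The matching stays optimal and crossing-free, and no other attachment changes. Repeating this makes it normal. □

The next lemma is a form of [6, Lemma 2.8].

LEMMA 2.6. *Let $Q$ be a chain of odd length with first node $x$. Suppose $x$ is a best node for the node $y$ immediately following $Q$. Then some minimum-cost perfect matching pairs the nodes of $Q\setminus\{x\}$ consecutively.*

*Proof.* Say $x$ is red. For any other red $r\in Q$ and any blue $b\notin Q\cup\{y\}$, the edges $xy$ and $rb$ cross. Hence

$$c(x,b)-c(r,b)\le c(x,y)-c(r,y)\le\pi(x)-\pi(r).$$

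So we may take $\beta(b)=x$ for every blue $b\notin Q$. In a normal matching, $x$ is then the only red node of $Q$ that can be attached. Since $Q$ has one more red node than blue, $x$ is attached and no blue node of $Q$ is. Now apply Lemma 2.5. □

LEMMA 2.7 (merging). *Let a chain $P$ be followed immediately by a chain $Q$, with colors alternating throughout. In $O(|P|+|Q|)$ time we can delete a proper suffix of $P$ and a proper prefix of $Q$, make their surviving nodes into one chain, and compute $\kappa$ with*

$$\mathrm{opt}(G)=\mathrm{opt}(G')+\kappa,$$

*where $G'$ is the resulting balanced tour. The computation examines only $P$ and $Q$.*

*Proof.* For each $y\in Q$, let $\beta(y)$ be its last best node in the original $P$, if it has one. Two matrix searches find these nodes.

Let $p$ denote the last surviving node of $P$, and $q$ the first surviving node of $Q$. The weights of $P$ stay fixed. Those of $Q$ are kept shifted, by one stored offset, so that $s(p,q)=0$. Start with $\kappa=0$ and scan the nodes $y\in Q$ in order. If $s(\beta(y),y)<0$, then:

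1. delete the survivors strictly between $\beta(y)$ and $y$, adding their current weights to $\kappa$;
2. set $p=\beta(y)$ and $q=y$, and update the offset.

We first check that $x=\beta(y)$ is still present when this test succeeds. If it is not, there was an earlier deletion. So $p=\beta(q)$, and $p,x,q,y$ occur in that order in the original tour, where $pq$ and $xy$ cross.

If $q$ and $y$ have the same color, then

$$s(p,y)+s(x,q)\le s(p,q)+s(x,y).$$

Since $p$ is the last best node for $q$, we have $s(x,q)>s(p,q)$. Thus $s(p,y)<s(x,y)$, contradicting $x=\beta(y)$. If $q$ and $y$ have opposite colors, then

$$0\le s(p,x)+s(q,y)\le s(p,q)+s(x,y)=s(x,y),$$

contradicting the test.

We now show by induction that the survivors in $P\cup Q$ preceding $y$ form a chain. The slack from $y$ to its predecessor is zero, and its slacks to nodes of $Q$ are nonnegative. So if the test fails, or $\beta(y)$ does not exist, then $y$ extends the chain.

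If the test succeeds, $\beta(y)$ is a best node for $y$ in the whole chain. Apply Lemma 2.6 to the part of the chain starting at $\beta(y)$. It shows that the deletion lowers the optimum by exactly the amount added to $\kappa$. After the offset is updated, the least slack from $y$ to $P$ is $s(p,y)=0$. Hence the survivors through $y$ again form a chain.

Each node is scanned at most once and deleted at most once, which gives the time bound. □

LEMMA 2.8 (thinning). *Mark a set of nodes of a chain $Q$ that includes its two ends and a best node for each $x\notin Q$ that has one. From each maximal run of unmarked nodes, delete a longest prefix of even length. Give each newly consecutive pair a cost equal to the sum of its weights.*

*The result is a balanced quasi-convex tour $G'$, in which the survivors of $Q$ form a chain at most twice as long as the number of marks. Moreover, $\mathrm{opt}(G)-\mathrm{opt}(G')$ is the total weight of the deleted nodes.*

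*Proof.* The deletions preserve balance and alternation. Each changed edge joins adjacent nodes of $G'$, and its slack is lowered to zero. So $G'$ is quasi-convex and the survivors form a chain. At most one node survives from each unmarked run.

The chosen best nodes remain best in $G'$. In either tour, a normal matching is determined by its edges that do not lie within the chain. A choice of these edges can be completed exactly when the attached nodes divide the rest of the chain into runs of even length. Attached nodes are marked, and the deleted blocks have even length, so this condition is the same in both tours.

The edges within the chain cost the total weight of its unattached nodes. Hence corresponding normal matchings differ in cost by the deleted weight. Now apply Lemma 2.5 to both tours. □

## 3. The algorithms.

### 3.1. Preliminaries.

We use the following deterministic version of the flow algorithm of Chen et al. [8].

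THEOREM 3.1 (van den Brand et al. [5, Theorem 1.1]). *Consider a directed graph with $m$ arcs, integer demands and capacities of absolute value at most $U$, and integer costs of absolute value at most $W$, where $U,W\ge2$. An exact minimum-cost flow can be computed deterministically in $m^{1+o(1)}\log U\log W$ time.*

The flow may be taken to be integral. We describe our algorithm for the transportation problem, in which node $v$ has capacity $a(v)\le N^{O(1)}$. Matching is the case $a\equiv1$. Let $R$ and $B$ be the sets of red and blue nodes, and assume $k\le\min\{a(R),a(B)\}$.

Add a red node $r_0$ with $a(r_0)=a(B)-k$, joined to all of $B$ at cost zero. Add a blue node $b_0$ with $a(b_0)=a(R)-k$, joined to all of $R$ at cost zero. There is no edge $r_0b_0$. These two nodes are not placed on the tour, since that could destroy quasi-convexity.

A *plan* assigns nonnegative integers to the edges, with total exactly $a(v)$ at every node $v$. Plans correspond to solutions of the original problem. Each ships $F=a(R)+a(B)-k$ units in all. Let $\mathrm{OPT}$ be the least cost of a plan.

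Weights $\pi$ are *feasible* if all slacks, including those at $r_0$ and $b_0$, are nonnegative. Their *gap* is

$$g(\pi)=\mathrm{OPT}-\sum_v a(v)\pi(v).$$

The total slack of a plan $f$ is $s(f)=c(f)-\sum_v a(v)\pi(v)$. For feasible weights it follows that

$$0\le g(\pi)=\min_f s(f),\qquad c(f)-\mathrm{OPT}\le s(f). \tag{3.1}$$

### 3.2. The algorithm for arbitrary bipartite tours.

The following lemma describes one round of the algorithm.

LEMMA 3.2. *Suppose we are given feasible weights $\pi$ and a number $\Gamma>0$ with $g(\pi)\le\Gamma$. In $N^{1+o(1)}$ time we can find a plan $f$ and feasible weights $\pi'$ with*

$$c(f)\le \mathrm{OPT}+7\Gamma,\qquad g(\pi')\le\tfrac56\,g(\pi)+\tfrac1{24}\Gamma.$$

*Proof.* Let $L$ be the least integer with $2^L\ge12F$, and put $\Delta=\Gamma/2^L$. Set $\ell_0=0$ and $\ell_j=2^{j-1}$ for $j\ge1$. Build a network from three kinds of parts, which share only red and blue nodes.

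1. For $0\le j\le L+1$, take the graph $H(2^j\Delta)$ of Lemma 2.3. Its arcs leaving red nodes cost $\ell_j$, and its other arcs cost zero.
2. Add a vertex with arcs of cost $2^{L+1}$ from all of $R$, and arcs of cost zero to all of $B$.
3. For each edge at $r_0$ or $b_0$, add an arc from its red end to its blue end. It costs $\ell_j$ for the least $j\in\{0,\dots,L+1\}$ such that the slack is less than $2^j\Delta$. If there is no such $j$, it costs $2^{L+1}$.

The network is acyclic, has $O(N\log^3N)$ arcs, and has integer costs of size $N^{O(1)}$. A path from a red node to a blue node stays within one part. Lemma 2.3 therefore gives two properties.

(a) For every edge $rb$, there is a path from $r$ to $b$ of cost at most $s(r,b)/\Delta$.

(b) If a path from $r$ to $b$ has cost $\ell\le2^L$, then $rb$ is an edge and $s(r,b)\le(6\ell+3)\Delta$.

Compute an integral minimum-cost flow with supply $a(r)$ at each red node and demand $a(b)$ at each blue node. Since the network is acyclic, arc capacities $F$ impose no restriction. Let $w$ be the cost of this flow. By (a) and (3.1),

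$$\Delta w\le g(\pi)\le\Gamma.$$

Decompose the flow into paths with positive integer multiplicities. Each extracted path exhausts an arc and has $O(\log N)$ arcs, so this takes $N\log^{O(1)}N$ time. Every such path costs at most $w\le2^L$. By (b), the ends of the paths define a plan $f$ with

$$g(\pi)\le s(f)\le6\Delta w+3F\Delta\le6\Delta w+\Gamma/4. \tag{3.2}$$

Together with (3.1), this gives $c(f)\le\mathrm{OPT}+7\Gamma$.

Next we obtain a dual solution. The residual graph consists of all arcs of the network, together with the reverses, at negated cost, of those carrying flow. It has no negative cycle. Add a source with zero-cost arcs to all vertices, and let $\phi(v)$ be the distance from it to $v$.

One more call to Theorem 3.1 finds these distances. Send one unit from the source to every other vertex, with all capacities equal to the number of vertices. Any such flow costs $\sum_v\phi(v)$ plus its cost under the nonnegative reduced arc costs $\mathrm{cost}(u,v)+\phi(u)-\phi(v)$. A shortest-path tree makes the second term zero, so an optimal flow uses only arcs of reduced cost zero. These arcs reach every vertex, and a search along them recovers $\phi$.

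On every arc $(u,v)$ of the network, $\phi(v)-\phi(u)$ is at most the arc's cost, with equality where the first flow is positive. Hence

$$w=\sum_{b\text{ blue}}a(b)\phi(b)-\sum_{r\text{ red}}a(r)\phi(r).$$

Set $\pi'(r)=\pi(r)-\Delta\phi(r)$ and $\pi'(b)=\pi(b)+\Delta\phi(b)$. By (a), $\Delta(\phi(b)-\phi(r))\le s(r,b)$ for every edge, so $\pi'$ is feasible. Finally, $g(\pi')=g(\pi)-\Delta w$, and (3.2) gives $\Delta w\ge g(\pi)/6-\Gamma/24$. □

ALGORITHM 3.3. *Here* Round *is the procedure of Lemma* 3.2.

```
π := −C on red nodes (including r₀), and 0 on blue nodes
Γ := 2CF
while 7Γ > εC
    repeat 7 times
        (f, π) := Round(π, Γ)
    Γ := Γ/2
(f, π) := Round(π, Γ)
output f, omitting the edges at r₀ and b₀
```

*Proof of Main Theorem* 1.3. Initially all slacks lie in $[0,2C]$, so $\pi$ is feasible and $g(\pi)\le\Gamma$. Each round preserves these conditions and gives

$$g(\pi')-\Gamma/4\le\tfrac56\bigl(g(\pi)-\Gamma/4\bigr).$$

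Since $(5/6)^7<1/3$, seven rounds bring the gap to at most $\Gamma/2$. Thus $g(\pi)\le\Gamma$ still holds after $\Gamma$ is halved.

The final plan is within $7\Gamma\le\epsilon C$ of optimal, and there are $O(\log(F/\epsilon))$ rounds. This proves (ii). For (i), take $\epsilon=1/(2C)$. The error is then an integer less than one. □

No large numbers are hidden in this bound. The values $\phi(v)$ are integers of size $N^{O(1)}$, so every weight is the final $\Delta$ times an integer of $O(\log(N/\epsilon))$ bits.

### 3.3. An algorithm for sliding windows.

We now turn to exact algorithms for real costs. In the next lemma, the sequence as a whole need not be quasi-convex.

LEMMA 3.4. *Let $z_1,\dots,z_m$ alternate in color. For $1\le t\le T$, let the* window *$I_t$ consist of the nodes with indices in $[i_t,j_t)$, where $i_t\le j_t$ and both sequences are nondecreasing. Suppose each nonempty window is a balanced quasi-convex tour. Then all the values $\mathrm{opt}(I_t)$ can be computed in $O((m+T)\log(m+T))$ time.*

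*Proof.* A *summary* of an interval $J$ consists of a number $\kappa$ and a chain $Q$ that is a subsequence of $J$ with the same first and last nodes. Consecutive nodes of $Q$ have cost equal to the sum of their weights, and all other costs are the original ones.

The summary is *valid* for a balanced quasi-convex tour $G$ containing the interval $J$ if replacing $J$ by $Q$ gives a balanced quasi-convex tour with optimum $\mathrm{opt}(G)-\kappa$. It is *universal* if it is valid for every such $G$.

A single node is a universal summary of itself. Lemma 2.7 combines universal summaries of neighboring intervals into a universal summary of their union. In $O(T+m\log m)$ time, compute one for every dyadic interval that lies inside some window.

After this, any interval $J$ inside a window can be summarized universally in $O(|J|)$ time. The lengths of its maximal dyadic subintervals first increase and then decrease geometrically. Merge each of these two groups starting from its short end, and then merge the two results.

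For a range of windows $I_u,\dots,I_v$, define its *core* and *width* by

$$K=[i_v,j_u),\qquad w=(i_v-i_u)+(j_v-j_u).$$

When $K$ is nonempty, the other nodes of these windows lie in $[i_u,i_v)$ and $[j_u,j_v)$. We call these $w$ nodes the *fringe*.

Suppose we have a summary of $K$ that is valid for all windows in the range. The left fringe lies in $I_u$ together with $K$, and the right fringe lies in $I_v$ together with $K$. Four matrix searches, one for each side and color, therefore find best nodes for the whole fringe. Mark them and the ends of the chain, and apply Lemma 2.8. In time linear in $w$ and the old length, we obtain a summary of length $O(w+1)$ that is still valid for all windows in the range.

Begin with the range of all windows. If its core is nonempty, summarize and thin it. Then halve the range recursively, as follows.

Let $K'$ be the core of one half. If $K$ is nonempty, $K'$ extends it by at most two intervals of total length at most $w$. Summarize these universally, and merge them with the summary of $K$. This is valid for each window of the half, because a universal summary applies also to the tour in which $K$ has already been replaced.

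If $K$ is empty, then $i_v\ge j_u$, and so $|K'|\le j_v-i_u\le w$. In this case summarize $K'$ directly, unless it too is empty. In both cases, thin the result for the fringe of the half. The work is $O(w+1)$.

When the range is a single nonempty window, the core is that window. Its chain is then an entire balanced tour, so the optimum is $\kappa$ plus the sum of the chain's weights. An empty window has optimum zero.

The recursion has $O(T)$ calls and depth $O(\log(2T))$. At each depth the widths sum to at most $2m$. This gives the time bound. □

### 3.4. Exact algorithms for unbalanced tours.

LEMMA 3.5. *If a bipartite quasi-convex tour $G$ has $n=n'+1$, a minimum-cost maximum matching can be found in $O(N\log N)$ time.*

*Proof.* Write the tour twice, as $x_1,\dots,x_{2N}$, and compute levels along this sequence. Omitting a red node $x_v$, with $v\le N$, leaves the balanced tour $x_{v+1},\dots,x_{v+N-1}$. Its intersection with each level is a balanced window in that level's alternating sequence. By Lemma 2.1, $\mathrm{opt}(G-x_v)$ is the sum of the optima of these windows.

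As $v$ increases, the windows move monotonically. The window of a level changes only when one of its nodes enters or leaves, so there are $O(N)$ windows over all levels. Apply Lemma 3.4 to each level. Updating a running sum then gives every value $\mathrm{opt}(G-x_v)$.

Choose the least value, and run the $O(N\log N)$ time algorithm of [6, Main Theorem 1.4] on the corresponding balanced tour. □

*Proof of Main Theorem* 1.4(i). The case $d=0$ is in [6]. Otherwise, start with any $n'$ red nodes and introduce the others one at a time. Maintain the set $S$ of red nodes used by an optimal matching $M$ for the nodes introduced so far. When $r$ is introduced, apply Lemma 3.5 to $S\cup\{r\}\cup B$.

To see that this suffices, let $M^*$ be optimal for all nodes now introduced. If it avoids $r$, then $M$ is still optimal. Otherwise, exchange the edges of $M$ and $M^*$ along the alternating path starting at $r$. This gives two maximum matchings with the same total cost as before. One avoids $r$, and so costs at least $c(M)$. The other is therefore optimal, and its red nodes lie in $S\cup\{r\}$. □

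*Proof of Main Theorem* 1.4(ii). Assume $d\ge1$. For each blue $b$, list the red nodes in tour order starting from $b$, and call one of greatest cost the peak. By unimodality, costs are nondecreasing up to the peak and nonincreasing after it. The *rank* of $rb$ is the number of nodes before $r$ in this list if $r$ is at or before the peak, and the number after $r$ otherwise.

Choose an optimal matching of least total rank. No edge $rb$ has unmatched red nodes on both sides. If it did, one of them could replace $r$ with smaller rank and no greater cost. Hence each of the $d$ arcs between successive unmatched nodes is perfectly matched within itself. Uncross the matching in each arc. Every edge now encloses a balanced interval of its arc.

Since $h(N)=d$, levels are consistent around the circle when taken modulo $d$. The two ends of every matching edge have the same residue. Because the arcs are balanced, successive unmatched nodes have successive residues. Thus every residue class has exactly one more red node than blue, and our optimal matching is a union of maximum matchings of the classes.

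The classes do not depend on the matching and can be computed in linear time. Applying Lemma 3.5 to each takes $O(N\log N)$ time in total. □

## 4. Nonbipartite tours of odd length.

A nonbipartite quasi-convex tour of even length has a crossing-free optimal matching. Each of its edges encloses an even number of nodes. So coloring the nodes alternately red and blue does not change the optimum [6, Lemma 4.1].

For odd length, the correct coloring depends on the omitted node. Going around the tour twice supplies all of these colorings at once.

*Proof of Main Theorem* 1.4(iii). Write the tour twice, as $x_1,\dots,x_{2N}$, and color the positions alternately. The two copies of a node receive opposite colors. For $1\le v\le N$, the window

$$I_v=(x_{v+1},\dots,x_{v+N-1})$$

contains every node except $x_v$ exactly once, in tour order. It is a balanced bipartite quasi-convex tour, and its optimum is the least cost of a maximum matching that omits $x_v$.

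Lemma 3.4 computes all $N$ optima in $O(N\log N)$ time. One run of the algorithm of [6] on the best window produces the matching. □

## 5. Applications to string matching.

The string distances of [6, section 5] are computed by solving one matching problem for each alphabet symbol. A symbol may occur a different number of times in the two strings, so these problems are usually unbalanced. The method of [6] handles them because they are line-like. Our theorems allow two extensions.

First, two strings of length $m$ may be placed around a circle, with a shift costing a nondecreasing concave function of circular distance. Each symbol gives a unimodal quasi-convex tour. By Theorem 1.4(ii), all the matchings are found exactly in $O(m\log m)$ time.

Second, each occurrence $v$ may carry its own penalty $p(v)$ for remaining unmatched, with the number of edges left free. Up to an additive constant, this is the problem of finding a minimum-cost matching of unrestricted size for the costs $c(r,b)-p(r)-p(b)$. These costs are again quasi-convex.

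To leave the size free, set $a(r_0)=a(B)$, $a(b_0)=a(R)$, and $F=a(R)+a(B)$ in section 3.1, and allow the edge $r_0b_0$ at cost zero. The proof in section 3.2 is unchanged. For integer costs and penalties of absolute value at most $C$, the distance is therefore computed exactly in $m^{1+o(1)}\log(2C)$ time.
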